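# INEXACT PROXIMAL POINT ALGORITHMS WITH MEMORY UNDER HIDDEN COHYPOMONOTONICITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iusem, Pennanen, and Svaiter proved local weak convergence of a hybrid proximal point algorithm, with constant relative errors, for operators whose inverses are locally maximal hypomonotone. We require the hypomonotonicity inequality only after a change of variable $\Psi$, which may be nonlinear and is unknown to the algorithm, such that $I-\Psi$ has Lipschitz constant $\kappa<1$. The hybrid algorithm can then fail for every bounded sequence of regularization parameters. We retain its subproblems and both error criteria, and replace its extragradient step by a restarted recursion with long memory. Under an explicit condition on the tolerance and the parameters, and given a small enough bound on the initial distance to a zero, we prove strong convergence in two situations. In the first, the inequality is needed only against zeroes and $\Psi$ may vary with the zero, while solvability of the subproblems and demiclosedness are assumed. In the second, the inequality holds between all pairs, with local maximality, and the parameter is constant. There the best residual can be made $O(n^{-a})$ for any $a<(2/\pi)\arccos\kappa$, and no linear-span method with bounded parameters has a worst-case exponent above this threshold.

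**Key words.** proximal point algorithms, relative errors, hypomonotone operators, hidden monotonicity, fractional differences

**AMS subject classifications.** 47J25, 65K15, 90C30

## 1. Introduction

Our subject is the inclusion $0\in T(x)$, where $H$ is a real Hilbert space and the operator $T:H\to\mathcal P(H)$, identified with its graph, need not be monotone.

The proximal point algorithm takes $x^{n+1}\in(I+\gamma_nT)^{-1}(x^n)$, with $\hat\gamma=\inf\gamma_n>0$. It converges weakly when $T$ is maximal monotone and has a zero [19]. Pennanen [18] obtained local convergence for $\hat\gamma>2\rho$ when $T$ is maximal, in a suitable set $W\subset H\times H$, with respect to the property

$$\langle y-y',v-v'\rangle\ge-\rho\|v-v'\|^2\qquad\text{for all }(y,v),(y',v')\in T\cap W.\tag{1}$$

Iusem, Pennanen, and Svaiter [11] brought the relative errors of Solodov and Svaiter [21] into this setting. A *step* at the *center* $x^n$ produces

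$$(y^n,v^n)\in T\cap W,\qquad e^n=\gamma_nv^n+y^n-x^n,\tag{2}$$

subject to one of two criteria, fixed in advance together with $\sigma\in[0,1)$:

$$\|e^n\|\le\sigma\gamma_n\|v^n\|,\tag{3}$$

$$\|e^n\|\le\sigma\|y^n-x^n\|.\tag{4}$$

Their next center is

$$x^{n+1}=x^n-\gamma_nv^n.\tag{5}$$

Theorem 1 of [11] gives existence and local weak convergence of these iterates for $\hat\gamma>2\rho$ and suitable tolerances.

Several extensions have followed. Relaxation lowers the threshold to $\hat\gamma>\rho$ [7]. Anchoring gives residuals of order $1/n$, under the global form of (1) with vanishing tolerances [2], and for monotone operators with a different relative criterion [12]. Strong convergence with relative errors was obtained for monotone operators in [22]. Inequality (1) may be restricted to $v'=0$, which is the weak Minty condition, and $\rho$ may be replaced by a matrix [9], [10], [3]. A further negative multiple of $\|y-y'\|^2$ is admissible under metric subregularity [15], [3]. Approximate fixed points of a different class, the gradually expansive maps, are computed in [8].

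We weaken (1) on its left-hand side, to

$$\langle\Psi(y)-\Psi(y'),v-v'\rangle\ge-\rho\|v-v'\|^2,\tag{6}$$

where $\rho\ge0$ and $I-\Psi$ is $\kappa$-Lipschitz for some $\kappa\in[0,1)$. Up to a positive factor, $\Psi$ is an arbitrary strongly monotone Lipschitz map. For $\rho=0$, (6) is monotonicity of the pair $(T,\Psi)$; see [13] and its references. The proximal method studied there is built from $\Psi$. Our methods never evaluate $\Psi$ and use only the ordinary steps (2).

Throughout the paper we assume that $\theta>0$, where

$$\theta=1-\sigma-\kappa(1+\sigma)-\frac{\rho}{\hat\gamma}\ \ \text{for (3)},\qquad \theta=\frac{\sqrt{1-\sigma^2}-\kappa}{1+\sigma}-\frac{\rho}{\hat\gamma}\ \ \text{for (4)}.\tag{7}$$

In both cases $\theta\le1-\kappa-\rho/\hat\gamma$, with equality at $\sigma=0$. Thus positive tolerances are allowed whenever $(1-\kappa)\hat\gamma>\rho$.

The update (5) cannot be kept, even with relaxation (Proposition 2). To describe its replacement, fix $0<\alpha<\alpha^*:=(2/\pi)\arccos\kappa$ and put

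$$c=1-\frac{\kappa}{\cos(\pi\alpha/2)},\qquad\eta=\frac{c\alpha}4,\qquad\Gamma=\frac{16}{c^2\alpha(1-\alpha)},\qquad K=\frac1{\sqrt{1-\kappa^2}},\tag{8}$$

$$t_0=1,\qquad t_j=(1-\alpha/j)\,t_{j-1},\qquad b_j=t_{j-1}-t_j\quad(j\ge1).\tag{9}$$

Let $\Pi$ be the projection onto the closed ball $B(a,r)$. A *run of length $N$ in $B(a,r)$* starts at $z^0=a$. For $i=0,\dots,N-1$, it performs a step at the center $z^i$, forms a vector $w^i$ from the result, and sets

$$z^{i+1}=\Pi\Big(a+\sum_{j=1}^{i}b_j(z^{i+1-j}-a)-\eta w^i\Big).\tag{10}$$

For $\alpha=1$ and without the projection, (10) would be a relaxed form of (5). Our algorithms are successions of runs, and $x^0,x^1,\dots$ denotes the sequence of all their centers.

We prove three theorems.

- Theorem 1 gives local strong convergence of the whole sequence when (6) holds only against zeroes, with a map $\Psi$ that may depend on the zero. It assumes solvability of the steps and demiclosedness. It covers the operators, parameters, tolerances, and starting points of [11, Theorem 1] (Corollary 2), and it needs neither convexity of the solution set nor an error bound.
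- Theorem 2 assumes (6) for all pairs, local maximality, and constant $\gamma_n$. It gives local strong convergence without assuming demiclosedness, and a best residual of order $n^{-\alpha}$ up to logarithms.
- Theorem 3 shows that no linear-span method with bounded parameters has a worst-case exponent larger than $\alpha^*$ on this class.

The extension has a cost. The algorithms need $\kappa$, $\rho$, and a bound on the initial distance to a zero, and their storage grows with the length of the runs. As in [11], the pairs must be selected in $W$.

Several ingredients are borrowed. The weights (9) are those of the Grünwald–Letnikov fractional difference [14], and fractional linear systems are known to have an enlarged sector of stability [17]. Lemma 2 combines two standard properties of nonsymmetric Dirichlet forms [16]. Lemma 3 has the form of a regret bound, and analogous bounds against gradient fields are known for the gradient method [1]. Algorithm 2 combines regularization with restarts, in the spirit of [4], and Lemma 4 adapts an argument of Browder [6].

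## 2. Hidden cohypomonotonicity

We call $\Psi:H\to H$ a *$\kappa$-gauge* if $I-\Psi$ is $\kappa$-Lipschitz. A gauge is bijective, $2$-Lipschitz, and $(1-\kappa)$-strongly monotone, and it satisfies

$$|\langle\Psi(x)-\Psi(y),v\rangle-\langle x-y,v\rangle|\le\kappa\|x-y\|\|v\|.\tag{11}$$

If $\Phi$ is $\mu$-strongly monotone and $L$-Lipschitz, expanding a square shows that $(\mu/L^2)\Phi$ is a gauge with $\kappa=\sqrt{1-\mu^2/L^2}$.

**DEFINITION 1.** *Fix a $\kappa$-gauge $\Psi$ and $\rho\ge0$, and call two pairs* related *if they satisfy (6). The operator $T$ is*

(a) $(\Psi,\rho)$-cohypomonotone in $W$ *if any two pairs of $T\cap W$ are related;*

(b) maximal $(\Psi,\rho)$-cohypomonotone in $W$ *if, in addition, $T$ contains every pair of $W$ that is related to all pairs of $T\cap W$.*

For $\Psi=I$, item (b) is the hypothesis on $T^{-1}$ used in [11]. Other gauges allow nonconvex solution sets. For instance, $T(y)=(0,y_2-\kappa|y_1|)$ satisfies (6) on $\mathbb R^2$ with $\Psi(y)=(y_1,y_2-\kappa|y_1|)$ and $\rho=0$.

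We shall twice use the following fact, valid for $0\le\nu\le1$:

$$\|u-u'\|\le\nu\|u'\|\quad\Longrightarrow\quad\langle u,u'\rangle\ge\sqrt{1-\nu^2}\,\|u\|\|u'\|.\tag{12}$$

Indeed, the premise says that $2\langle u,u'\rangle\ge\|u\|^2+(1-\nu^2)\|u'\|^2$.

The error criteria enter the analysis only through the next result.

**PROPOSITION 1.** *Let $(y,v)$ result from a step at $x$ with parameter $\gamma\ge\hat\gamma$, and let $\Psi$ be a $\kappa$-gauge. Then*

$$\langle\Psi(x)-\Psi(y),v\rangle\ge(\theta\gamma+\rho)\|v\|^2,\qquad\|x-y\|\le\frac{\gamma\|v\|}{1-\sigma}.\tag{13}$$

*If $(y,v)$ is related to $(p,0)$, then $w=\theta\gamma v$ satisfies*

$$\langle\Psi(x)-\Psi(p),w\rangle\ge\|w\|^2,\qquad\|w\|\le2\|x-p\|.\tag{14}$$

*Proof.* Under (3) we have $\langle x-y,v\rangle\ge(1-\sigma)\gamma\|v\|^2$ and $\|x-y\|\le(1+\sigma)\gamma\|v\|$. Under (4), (12) and the triangle inequality give

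$$\langle x-y,v\rangle\ge\sqrt{1-\sigma^2}\,\|x-y\|\|v\|,\qquad(1-\sigma)\|x-y\|\le\gamma\|v\|\le(1+\sigma)\|x-y\|.$$

In each case (13) follows from (11) and (7). Adding (6) gives the first inequality in (14), and the Cauchy–Schwarz inequality gives the second. □

Next we show why (5) must be abandoned.

**PROPOSITION 2.** *Let $H=\mathbb C$, $W=H\times H$, $0<\varphi<\pi/3$, and $T(y)=\mathrm i e^{\mathrm i\varphi}|y|^2y$.*

(i) *All pairs of $T$ are related to $(0,0)$, with $\rho=0$, for a gauge with $\kappa=\sin\varphi$. Moreover, $T$ is maximal $(\Psi,0)$-cohypomonotone for a gauge with $\kappa=\sin(\varphi+\pi/6)$.*

(ii) *Let $\{\gamma_n\}$ be bounded, $e^n=0$, and $x^{n+1}=x^n-\tau_nv^n$ with arbitrary $\tau_n\ge0$. If $x^0\ne0$, then $\{x^n\}$ does not converge to the unique zero of $T$.*

*Proof.* (i) Multiplication by $e^{\mathrm i\omega}\cos\omega$ is a $(\sin\omega)$-gauge for $0\le\omega<\pi/2$. The choice $\omega=\varphi$ gives the first claim. The Jacobian of $y\mapsto|y|^2y$ differs from $2|y|^2I$ by a matrix of norm $|y|^2$. Integration along a segment shows that increments of this map make an angle at most $\pi/6$ with increments of $y$. Hence $e^{-\mathrm i(\varphi+\pi/6)}T$ is monotone and continuous, and so maximal monotone. Take $\omega=\varphi+\pi/6$.

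(ii) If $x^n\ne0$, then $y^n$ and $v^n$ are linearly independent over $\mathbb R$, so $x^{n+1}=y^n+(\gamma_n-\tau_n)v^n\neq0$. Also,

$$|x^n|\ge|y^n|\cos\varphi,\qquad\langle x^n,v^n\rangle=-|y^n|^4\sin\varphi+\gamma_n|y^n|^6.$$

In a fixed neighborhood of the origin we therefore have $\langle x^n,v^n\rangle\le0$, and hence $|x^{n+1}|\ge|x^n|>0$. □

In this example $\langle y,T(y)\rangle/|T(y)|^2\to-\infty$ and $|T(y)|/|y|\to0$ as $y\to0$. Thus $T$ satisfies no weak Minty condition and is not metrically subregular at its zero.

## 3. Existence results

Fix $\bar x$ with $(\bar x,0)\in T\cap W$ and a ball $\Omega=B(\bar x,\varepsilon)$, where $\varepsilon=\infty$ is allowed. Put $Z=\{p\in\Omega:(p,0)\in T\cap W\}$. Our first theorem uses three conditions.

- **(A1)** For each $p\in Z$ there is a $\kappa$-gauge $\Psi_p$ such that $\langle\Psi_p(y)-\Psi_p(p),v\rangle\ge-\rho\|v\|^2$ for all $(y,v)\in T\cap W$.
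- **(A2)** For each center in $\Omega$ and each parameter $\gamma_n$, some pair in $T\cap W$ satisfies the chosen error criterion.
- **(A3)** If $(y_k,v_k)\in T\cap W$, $y_k\rightharpoonup p\in\Omega$, and $v_k\to0$, then $p\in Z$.

We now relate these conditions to Definition 1.

**LEMMA 1.** *Let $T$ be maximal $(\Psi,\rho)$-cohypomonotone in $W\supset B(\bar x,\delta)\times B(0,\beta)$, where $\delta,\beta\in(0,\infty]$. Put*

$$Q=\frac{1+\kappa}{1-\kappa-\rho/\hat\gamma},\qquad\varepsilon=\min\Big\{\frac\delta{1+Q},\frac{\beta\hat\gamma}Q\Big\},\tag{15}$$

*and let $\lambda\ge\hat\gamma$.*

(i) *If $(y,v)$ and $(y',v')$ are related and $u=y-y'+\lambda(v-v')$, then $\lambda\|v-v'\|\le Q\|u\|$ and $\|y-y'\|\le(1+Q)\|u\|$.*

(ii) *Each $x\in B(\bar x,\varepsilon)$ equals $y+\lambda v$ for exactly one $(y,v)\in T\cap W$.*

(iii) *If $\Psi=I$ and $\hat\gamma\ge2\rho$, then (ii) also holds with $\varepsilon=\min\{\delta,\beta\hat\gamma/2\}$.*

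*Proof.* (i) By (6), (11), and the identity $y-y'=u-\lambda(v-v')$,

$$-\rho\|v-v'\|^2\le(1+\kappa)\|u\|\|v-v'\|-(1-\kappa)\lambda\|v-v'\|^2.$$

This gives the first bound, and the triangle inequality gives the second.

(ii) The set $\{(v,\Psi(y)+\rho v):(y,v)\in T\cap W\}$ is monotone. Let $M$ be a maximal monotone extension of it. The map $G(v)=-\Psi(x-\lambda v)-\rho v$ is Lipschitz and strongly monotone, with modulus $(1-\kappa)\lambda-\rho>0$. The sum of a maximal monotone operator and an everywhere defined, Lipschitz, strongly monotone map is onto [5]. Hence $0\in M(v)+G(v)$ for some $v$.

With $y=x-\lambda v$, this says that $\Psi(y)+\rho v\in M(v)$. So $(y,v)$ is related to every pair of $T\cap W$, including $(\bar x,0)$. By (i) it lies in $W$, and by maximality it lies in $T$. Uniqueness follows from (i).

(iii) For the pair just constructed,

$$\|x-\bar x\|^2=\|y-\bar x\|^2+2\lambda\langle y-\bar x,v\rangle+\lambda^2\|v\|^2\ge\|y-\bar x\|^2.$$

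Thus $\|y-\bar x\|\le\delta$ and $\lambda\|v\|\le2\|x-\bar x\|\le\beta\hat\gamma$, so again $(y,v)\in W$. □

**COROLLARY 1.** *In the setting of Lemma 1(ii) or (iii), conditions (A1) and (A2) hold. So does (A3) if $\Psi$ is weakly sequentially continuous, in particular if $\Psi$ is affine or $\dim H<\infty$.*

*Proof.* Take $\Psi_p=\Psi$, and note that exact pairs satisfy both criteria. In (A3), passing to the limit in (6) shows that $(p,0)\in W$ is related to all of $T\cap W$. Maximality then applies. □

## 4. Convergence analysis

We replace Fejér monotonicity by an inequality summed over a whole run. By the binomial series, the weights (9) satisfy

$$1-\sum_{j\ge1}b_j\zeta^j=(1-\zeta)^\alpha\quad(|\zeta|\le1),\qquad b_j>0,\qquad b_1=\alpha,\qquad\sum_{j>i}b_j=t_i.$$

Since $1-\alpha/j\le e^{-\alpha/j}\le(j/(j+1))^\alpha$, we also have

$$t_i\le(i+1)^{-\alpha},\qquad\sum_{i=0}^{N-1}t_i\le\frac{N^{1-\alpha}}{1-\alpha}.\tag{16}$$

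For a finitely supported sequence $u:\mathbb Z\to H$, define $(Du)_i=u_i-\sum_{j\ge1}b_ju_{i-j}$ and

$$\mathcal E(u)=\sum_i\langle u_i,(Du)_i\rangle=\frac12\sum_{j\ge1}b_j\sum_i\|u_i-u_{i-j}\|^2.\tag{17}$$

The second equality holds because $\sum_jb_j=1$.

**LEMMA 2.** *Let $\Psi$ be a $\kappa$-gauge, $p\in H$, and $\psi_i=\Psi(p+u_i)-\Psi(p)$. Then $\sum_i\langle\psi_i,(Du)_i\rangle\ge c\,\mathcal E(u)$.*

*Proof.* The sequence $f=u-\psi$ is finitely supported and satisfies $\|f_i-f_k\|\le\kappa\|u_i-u_k\|$. By (17), $\mathcal E(f)\le\kappa^2\mathcal E(u)$.

Put $\hat u(\omega)=\sum_ku_ke^{\mathrm ik\omega}$, in the complexification of $H$. Under this transform, $D$ is multiplication by $\chi(\omega)=(1-e^{\mathrm i\omega})^\alpha$. Since $\operatorname{Re}(1-e^{\mathrm i\omega})\ge0$, we have $|\chi|\cos(\pi\alpha/2)\le\operatorname{Re}\chi$. Parseval's identity gives $\mathcal E(u)=\frac1{2\pi}\int_{-\pi}^{\pi}\operatorname{Re}\chi\,\|\hat u\|^2$, and likewise for $f$. Therefore

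$$\Big|\sum_i\langle f_i,(Du)_i\rangle\Big|\le\frac1{2\pi}\int_{-\pi}^{\pi}|\chi|\,\|\hat f\|\|\hat u\|\le\frac{\sqrt{\mathcal E(f)\mathcal E(u)}}{\cos(\pi\alpha/2)}\le(1-c)\,\mathcal E(u).$$

The claim follows because $\psi=u-f$. □

**LEMMA 3.** *Let $z^0=a,z^1,\dots,z^N$ satisfy (10), with arbitrary vectors $w^i$. For every $\kappa$-gauge $\Psi$ and every $p$ with $K\|a-p\|\le r$,*

$$\frac1N\sum_{i=0}^{N-1}\Big(\langle\Psi(z^i)-\Psi(p),w^i\rangle-\frac12\|w^i\|^2\Big)\le\frac{\Gamma\|a-p\|^2}{2N^\alpha}.\tag{18}$$

*Proof.* Put $u_i=z^i-p$ for $1\le i\le N$ and $u_i=0$ otherwise, and let $\psi_i$ be as in Lemma 2. The point whose projection is $z^i$ has the form $z^i+s_i(z^i-a)$, where $s_i\ge0$, and $s_i=0$ unless $\|z^i-a\|=r$. Hence (10) reads

$$(Du)_i=-\eta w^{i-1}-s_i(z^i-a)+t_{i-1}(a-p),\qquad1\le i\le N.\tag{19}$$

If $\|z^i-a\|=r$, then (12) with $\nu=\sqrt{1-\kappa^2}$ gives $\langle z^i-p,z^i-a\rangle\ge\kappa\|z^i-p\|r$. By (11), $s_i\langle\psi_i,z^i-a\rangle\ge0$ in all cases. Taking inner products of (19) with $\psi_i$, summing, and using Lemma 2, we obtain

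$$\eta\sum_{i=1}^N\langle\psi_i,w^{i-1}\rangle\le-c\,\mathcal E(u)+\sum_{i=1}^Nt_{i-1}\langle\psi_i,a-p\rangle.$$

In (17), retain the terms with $j=1$, $2\le i\le N$, and those with $j\ge i$, $1\le i\le N$. This gives

$$\mathcal E(u)\ge\frac\alpha2\sum_{i=2}^N\|z^i-z^{i-1}\|^2+\frac12\sum_{i=1}^Nt_{i-1}\|u_i\|^2.$$

Moreover, $\langle\psi_i,a-p\rangle\le2\|u_i\|\|a-p\|\le\frac c2\|u_i\|^2+\frac2c\|a-p\|^2$. With (16), it follows that

$$\eta\sum_{i=1}^N\langle\psi_i,w^{i-1}\rangle\le-\frac{c\alpha}2\sum_{i=2}^N\|z^i-z^{i-1}\|^2+\frac{2\|a-p\|^2N^{1-\alpha}}{c(1-\alpha)}.\tag{20}$$

For $i\ge2$, the choice $\eta=c\alpha/4$ gives

$$\eta\langle\Psi(z^{i-1})-\Psi(z^i),w^{i-1}\rangle\le2\eta\|z^i-z^{i-1}\|\|w^{i-1}\|\le\frac{c\alpha}2\|z^i-z^{i-1}\|^2+\frac\eta2\|w^{i-1}\|^2.$$

For $i=1$ the left-hand side is at most $\frac\eta2\|w^0\|^2$, because $\|z^1-z^0\|\le\eta\|w^0\|$ and $\eta\le1/4$. Add these inequalities to (20) and divide by $\eta N$. □

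Suppose that (A1) holds and that a run uses $w=\theta\gamma_nv^n$ at each step. By (14) and (18),

$$\min_{i<N}\|w^i\|^2\le\Gamma r^2N^{-\alpha}\qquad\text{whenever }Z\cap B(a,r/K)\ne\emptyset.\tag{21}$$

So a run either finds a small residual or proves that its anchor $a$ is not close to $Z$. We use this alternative in a backtracking search, similar to the finite-injury constructions of computability theory.

**ALGORITHM 1.** Given $x^0$ and $r>0$, put $r_d=2^{-d}r$. Maintain a counter $m$ and a stack of anchors $a_0,\dots,a_d$, each with its own list of points. Initially $m=d=0$, $a_0=x^0$, and its list is empty. Repeat the following *stage*.

1. Perform a run of length $N=2^m$ in $B(a_d,r_d)$, with $w=\theta\gamma_nv^n$. Let $u$ be a center of this run at which $\|w\|$ is smallest.
2. If $\|w\|^2>\Gamma r_d^2N^{-\alpha}$ at $u$, the stage *fails*. Delete $a_d$ and its list, and decrease $d$ by one.
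3. Otherwise the stage *succeeds*. Append $u$ to the list of $a_d$, which becomes $u_1,\dots,u_i$. Write $i=\sum_{h\in F}2^{h-1}$ in binary. Let $a_{d+1}$ be the mean of the points $u_h$, $h\in F$, give it an empty list, and increase $d$ and $m$ by one.

The rule in item 3 ensures that every finite mean from an infinite list is eventually tried.

**THEOREM 1.** *Assume (A1)–(A3), $\theta>0$, and $K\|x^0-\bar x\|\le r$. Assume also either that $3r\le\varepsilon$, or that $\Psi_{\bar x}=I$ and $x^0\in\Omega$. Then, for every choice of pairs allowed by the error criterion,*

(a) *Algorithm 1 is well defined and its centers lie in $\Omega$;*

(b) *$\{x^n\}$ and $\{y^n\}$ converge strongly to the same point of $Z$, and $v^n\to0$;*

(c) *for all $n\ge1$,*

$$\min_{i<n}\|v^i\|\le\frac{r\sqrt\Gamma}{\theta\hat\gamma}\Big(\frac{6+4\log_2n}{n}\Big)^{\alpha/2}.$$

*Proof.* (a) We always have $a_{d+1}\in B(a_d,r_d)$. Consequently,

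$$\text{all centers used while }a_d\text{ is on the stack lie in }B(a_d,2r_d).\tag{22}$$

If $3r\le\varepsilon$, the case $d=0$ places all centers in $\Omega$.

Suppose instead that $\Psi_{\bar x}=I$ and $x^0\in\Omega$. By (14), $\|z^i-sw^i-\bar x\|\le\|z^i-\bar x\|$ for $s\in[0,2]$. The argument of $\Pi$ in (10) is $z^0-\eta w^0$ for $i=0$. For $i\ge1$ it is the convex combination

$$t_ia+\alpha\Big(z^i-\frac\eta\alpha w^i\Big)+\sum_{j=2}^ib_jz^{i+1-j}.$$

The projection moves this point along a segment toward $a$, and new anchors are means of centers. By induction, all centers lie in $\Omega$.

In both cases (A2) supplies the required pairs. By (21), no stage at $a_0$ fails, so the stack is never empty.

(b) We claim that the depth of the stack tends to infinity. Otherwise, let $d$ be its lower limit. From some stage on, the anchor $a_d$ does not change. It is on top infinitely often, and all those stages succeed. Its list $u_1,u_2,\dots$ is therefore infinite, and every anchor placed directly above it is later deleted.

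Since $m\to\infty$, the vectors $w$ computed at the points $u_i$ tend to zero. The corresponding pairs satisfy $v\to0$ and, by (13), $y-u_i\to0$. A subsequence of the bounded sequence $\{u_i\}$ converges weakly to some $p\in\Omega$, and $p\in Z$ by (A3).

By the Banach–Saks theorem, the arithmetic means of a further subsequence converge strongly to $p$. Some finite mean of the $u_i$ thus lies within $r_{d+1}/K$ of $p$. This mean is eventually chosen as $a_{d+1}$. By (21), no stage at that anchor fails, so it is never deleted. This contradiction proves the claim.

For each $d$, some anchor of depth $d$ thus stays on the stack forever. By (22), $\{x^n\}$ is a Cauchy sequence. Let $x^*\in\Omega$ be its limit. Applying (A3) to the points recorded in successful stages gives $x^*\in Z$. Now (14), with $p=x^*$, yields $\theta\gamma_n\|v^n\|\le2\|x^n-x^*\|\to0$. Hence $v^n\to0$, and $y^n\to x^*$ by (13).

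(c) Consider the counter $m$ after $n$ steps. The first stage has one step and succeeds, so $m\ge1$. There have been at most $m$ failures, whence $n\le(2m+1)2^m$. The last successful run had length $2^{m-1}\le n$. Therefore $2^{m-1}\ge n/(6+4\log_2n)$, and the test passed by that run gives the bound. □

*Remark 1.* In finite dimension one may simply take $a_{d+1}=u$ in item 3, because a subsequence of $\{u_i\}$ then converges strongly. In either version we obtain no rate for $\|x^n-x^*\|$.

**COROLLARY 2.** *Assume the hypotheses of [11, Theorem 1], with $W=U\times V$, with either error criterion of that paper, and with $x^0$ within $\varepsilon=\min\{\delta,\beta\hat\gamma/2\}$ of $T^{-1}(0)\cap U$. Then Algorithm 1, with $\kappa=0$ and $r=\varepsilon$, converges strongly to a point of $T^{-1}(0)\cap U$.*

*Proof.* The set $T^{-1}(0)\cap U$ is closed by hypothesis and convex by [11, Proposition 5]. Let $\bar x$ be the projection of $x^0$ onto it. Lemma 1(iii) and Corollary 1 give (A1)–(A3) with $\Psi_p=I$.

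Criterion (12) of [11] implies (3) with $\sigma=\frac12-\rho/\hat\gamma$, for which $\theta=\frac12$. Criterion (13) of [11] is (4) with a tolerance that satisfies $1-\sigma^2>(2\rho/\hat\gamma)(1+\sigma)^2$, by (38) of that paper. Then $\theta>\sqrt{2\rho/\hat\gamma}-\rho/\hat\gamma\ge0$. So Theorem 1 applies. □

## 5. Convergence rate results

When (6) holds between all pairs, the exponent in Theorem 1(c) can be doubled, and both (A3) and the backtracking become unnecessary. Until the end of the proof of Theorem 2, we assume the hypotheses of Lemma 1, with $\varepsilon$ as in (15) and $\gamma_n\equiv\gamma$. Let $\Delta>0$ satisfy $\|x^0-\bar x\|\le\Delta\le\varepsilon$.

For $\ell\ge1$, Lemma 1 provides a pair $(p_\ell,q_\ell)\in T\cap W$ with $p_\ell+\gamma\ell q_\ell=x^0$. These pairs are used only in the analysis.

**LEMMA 4.** *For $1\le\ell\le\ell'$,*

$$\gamma\ell\|q_\ell\|\le Q\Delta,\qquad\|p_\ell-\bar x\|\le(1+Q)\Delta,\qquad\|p_\ell-p_{\ell'}\|\le Q(1+Q)\Delta\Big(1-\frac\ell{\ell'}\Big).$$

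*As $\ell\to\infty$, $p_\ell$ converges strongly to a point $x^*$ with $(x^*,0)\in T\cap W$.*

*Proof.* The first two bounds follow from Lemma 1(i), by comparison with $(\bar x,0)$. For the third, compare the two pairs with $\lambda=\gamma\ell$, for which $u=\gamma(\ell'-\ell)q_{\ell'}$.

If $(z,0)$ is related to all pairs of $T\cap W$, then

$$\langle\Psi(p_\ell)-\Psi(z),x^0-p_\ell\rangle\ge-\rho\gamma\ell\|q_\ell\|^2,\tag{23}$$

and the right-hand side tends to zero. Every sequence $\ell\to\infty$ has a subsequence along which $\Psi(p_\ell)$ converges weakly. Since $\Psi$ is onto, the limit is $\Psi(z)$ for some $z$. Passing to the limit in (6) shows that $(z,0)$ is related to all of $T\cap W$. Along the subsequence, (23) gives

$$(1-\kappa)\|p_\ell-z\|^2\le\langle\Psi(p_\ell)-\Psi(z),x^0-z\rangle+o(1)\to0.$$

Thus $\|z-\bar x\|\le\delta$, and $(z,0)\in T\cap W$ by maximality.

If $z$ and $z'$ are two such limits, (23) gives $\langle\Psi(z)-\Psi(z'),x^0-z\rangle\ge0$, and the same with $z$ and $z'$ exchanged. Adding the two inequalities and using strong monotonicity, we get $z=z'$. □

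Put $\Lambda=1/(1-\sigma)$ and $C=7\Lambda Q/\theta$. Since $1\le Q\le2/\theta$, we have $Q(1+Q)\le C$.

**ALGORITHM 2.** Let $a_0=x^0$, $R_0=Q\Delta$, and $\ell_k=e^{\sqrt j}$ for $j^2\le k<(j+1)^2$, $j=0,1,\dots$. For $k=0,1,\dots$, do the following.

1. Perform a run of length $N_k=\lceil(48\Gamma\ell_k/\theta^2)^{1/\alpha}\rceil$ in $B(a_k,KR_k)$. At a center $x$ with computed pair $(y,v)$, use
$$w=\frac\theta6\Big(\gamma v+\frac{x-x^0}{\ell_k}\Big).$$
2. Let $a_{k+1}$ be the mean of the centers of this run, and set
$$R_{k+1}=\frac{R_k}2+C\Delta\Big(\frac1{\sqrt{\ell_k}}+1-\frac{\ell_k}{\ell_{k+1}}\Big).$$

**THEOREM 2.** *Let $\Psi$ be a $\kappa$-gauge, let $0\in T(\bar x)$, and let $T$ be maximal $(\Psi,\rho)$-cohypomonotone in $W\supset B(\bar x,\delta)\times B(0,\beta)$. Assume that $\gamma_n\equiv\gamma$, $\theta>0$, and $\|x^0-\bar x\|\le\Delta\le\varepsilon/(9KC)$, with $\varepsilon$ as in (15). Then, for every choice of pairs allowed by the error criterion,*

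(a) *Algorithm 2 is well defined;*

(b) *$\{x^n\}$ and $\{y^n\}$ converge strongly to the zero $x^*$ of Lemma 4, and $v^n\to0$;*

(c) *there is a constant $C'$, depending only on $\kappa$, $\alpha$, $\sigma$, and $\theta$, such that*

$$\min_{i<n}\|v^i\|\le\frac{C'\Delta}\gamma\Big(\frac{\log^4n}n\Big)^\alpha\qquad(n\ge2).$$

*If $W=H\times H$, every $x^0$ and every positive $\Delta\ge\|x^0-\bar x\|$ are admissible.*

*Proof.* The recursion for $R_k$ gives $R_k\le4C\Delta$. It also gives $R_k\to0$, because $\ell_k\to\infty$ and $\ell_k/\ell_{k+1}\to1$.

(a) We prove by induction that $\|a_k-p_{\ell_k}\|\le R_k$. The case $k=0$ follows from Lemma 4. Assume the bound for $k$, and write $\ell=\ell_k$ and $(p,q)=(p_\ell,q_\ell)$. Every point of $B(a_k,KR_k)$ is within

$$(K+1)R_k+(1+Q)\Delta\le9KC\Delta\le\varepsilon$$

of $\bar x$. By Lemma 1, the run can be performed.

Consider one of its steps, with center $x$ and pair $(y,v)$. From (13), (6), and $\rho\le\gamma$, we get

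$$\begin{aligned}\langle\Psi(x)-\Psi(p),v-q\rangle&\ge(\theta\gamma+\rho)\|v\|^2-2\Lambda\gamma\|v\|\|q\|-\rho(\|v\|+\|q\|)^2\\&\ge\gamma\big(\theta\|v\|^2-4\Lambda\|v\|\|q\|-\|q\|^2\big)\\&\ge\gamma\Big(\frac\theta2\|v\|^2-\frac{9\Lambda^2}\theta\|q\|^2\Big).\end{aligned}$$

We have $w=\theta g/6$ with $g=\gamma(v-q)+(x-p)/\ell$. Put $X=\|\gamma v\|^2+\|x-p\|^2/\ell$. Strong monotonicity of $\Psi$, together with $\theta\le1-\kappa$ and $\ell\ge1$, gives

$$\langle\Psi(x)-\Psi(p),g\rangle\ge\frac\theta2X-\frac{9\Lambda^2}\theta\|\gamma q\|^2,\qquad\|g\|^2\le3\big(X+\|\gamma q\|^2\big).$$

Using $\|\gamma q\|\le Q\Delta/\ell$, we obtain

$$\langle\Psi(x)-\Psi(p),w\rangle-\frac12\|w\|^2\ge\frac{\theta^2}{24}\Big(X-\frac{40\Lambda^2}{\theta^2}\|\gamma q\|^2\Big)\ge\frac{\theta^2}{24}\Big(X-\frac{C^2\Delta^2}{\ell^2}\Big).$$

By Lemma 3 and the choice of $N_k$, the mean $\overline X$ of $X$ over the run satisfies

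$$\overline X\le\frac{12\Gamma R_k^2}{\theta^2N_k^\alpha}+\frac{C^2\Delta^2}{\ell^2}\le\frac{R_k^2}{4\ell}+\frac{C^2\Delta^2}{\ell^2}.\tag{24}$$

Hence $\|a_{k+1}-p\|\le(\ell\overline X)^{1/2}\le R_k/2+C\Delta/\sqrt\ell$. The third bound of Lemma 4 completes the induction.

(b) The centers of run $k$ lie within $(K+1)R_k$ of $p_{\ell_k}$. Thus $x^n\to x^*$. By (14) and (13), $v^n\to0$ and $y^n\to x^*$.

(c) Call the runs with $j^2\le k<(j+1)^2$ *block $j$*, and put $\ell=e^{\sqrt j}$. Within the block, the identity $R_{k+1}=R_k/2+C\Delta/\sqrt\ell$ is applied $2j$ times. For its last run we therefore have

$$R_k\le4^{1-j}C\Delta+\frac{2C\Delta}{\sqrt\ell}\le\frac{6C\Delta}{\sqrt\ell}.$$

By (24), that run contains a step with $\gamma\|v\|\le\sqrt{10}\,C\Delta e^{-\sqrt j}$.

Let $j$ be the last block completed after $n$ steps. Then $e^{\sqrt j}\le n\le C''(j+2)^2e^{\sqrt j/\alpha}$, where $C''$ depends only on $\Gamma$, $\theta$, and $\alpha$. The first inequality gives $j\le\log^2n$, and the second then gives the stated rate. If no block has been completed, then $n<N_0$, and the bound $\theta\gamma\|v^0\|\le2\Delta$ from (14) suffices. □

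Since $\alpha<\alpha^*$ is arbitrary, every exponent below $\alpha^*$ is attained. For a converse, call a method *linear-span* if its centers satisfy $x^n\in x^0+\operatorname{span}\{v^0,\dots,v^{n-1}\}$. Its coefficients and parameters may be chosen adaptively. This class contains (5), its relaxed, inertial, and anchored variants, and Algorithms 1 and 2. The proof below is an argument of Bernstein–Walsh type.

**THEOREM 3.** *Let $\kappa\in[0,1)$, $\bar\gamma>0$, and $N\ge1$. There exist an infinite-dimensional Hilbert space $H$, a $\kappa$-gauge $\Psi$, a linear operator $T$ that is maximal $(\Psi,0)$-cohypomonotone in $H\times H$, and a point $x^0$ at distance $1$ from the unique zero of $T$, such that every linear-span method with exact steps and $0<\gamma_n\le\bar\gamma$ satisfies*

$$\min_{n<N}\|v^n\|\ge\frac{\sqrt{1-\kappa^2}}{2\bar\gamma}\,(4N)^{-\alpha^*}.$$

*Proof.* Put $\varphi=\arcsin\kappa$ and $\tau=(4N)^{-\alpha^*}/\bar\gamma$. The open wedge

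$$G=\{\zeta\in\mathbb C\setminus\{\tau\}:|\arg(\tau-\zeta)|<\pi/2-\varphi\}$$

contains $(-\infty,0]$, and $h(\zeta)=(\tau-\zeta)^{1/\alpha^*}$ maps it conformally onto the right half-plane. On $\partial G$ we have $|\zeta|\ge\tau\cos\varphi$ and $|\arg\zeta|\le\pi/2+\varphi$.

Let $\mu$ be the harmonic measure of $G$ at $0$, and let $H=L^2(\mu;\mathbb C)$, regarded as a real space. Let $T$ be multiplication by $\zeta$ on its natural domain, and let $x^0=1$. Let $\Psi$ be multiplication by $e^{\mathrm i\varphi}\cos\varphi$ on the upper ray of $\partial G$, and by its conjugate on the lower ray.

Then $\Psi$ is a $\kappa$-gauge, and $\langle\Psi f,Tf\rangle\ge0$ on the domain of $T$. For each $\gamma>0$, the operator $I+\gamma T$ is bijective because $-1/\gamma\notin\partial G$. If $(y,v)$ is related to all of $T$, choose $(y',v')\in T$ with $y'+v'=y+v$. Then (6) and strong monotonicity of $\Psi$ give $(y,v)=(y',v')$. So $T$ is maximal.

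By induction on $n$, the vector $y^n$ is the restriction to $\partial G$ of a function

$$f_n(\zeta)=\frac{P_n(\zeta)}{\prod_{i=0}^n(1+\gamma_i\zeta)},$$

where $P_n$ is a polynomial of degree at most $n$ with $P_n(0)=1$. Put $h_i=h(-1/\gamma_i)>0$ and $g=\prod_{i=0}^n(h_i-h)/(h_i+h)$. The zeroes of $g$ cancel the poles of $f_n$, and $|g|=1$ on $\partial G$. Thus $f_ng$ is bounded and holomorphic in $G$ and continuous up to $\partial G$, so

$$g(0)=\int f_ng\,d\mu,\qquad|g(0)|\le\|y^n\|.$$

Since $h(0)/h_i\le(\tau\bar\gamma)^{1/\alpha^*}=1/(4N)$, for $n<N$ we have $g(0)\ge(1-1/(2N))^N\ge1/2$. Finally, $\|v^n\|\ge\tau\cos\varphi\,\|y^n\|\ge(\tau/2)\cos\varphi$. □

We do not know whether the exponent $\alpha^*$ itself is attainable for $\kappa>0$, nor whether the exponent in Theorem 1(c) can be improved under (A1)–(A3) alone.

## 6. An explicit method for hidden monotone problems

Let $H$ be finite dimensional, and consider

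$$T(y)=P(y)\,S(h(y)),\tag{25}$$

where $S:H\to H$ is monotone and locally Lipschitz, $h:H\to H$ is continuously differentiable, and $P$ is a locally Lipschitz matrix function. The choice $P=(Dh)^*$ describes a monotone game played through a nonlinear parametrization. Such games are treated in [20] with a preconditioner built from $Dh$. The choice $h=I$ describes a monotone equation with a state-dependent, possibly nonsymmetric, scaling.

Following [21], we perform each step by two evaluations of $T$:

$$y^n=x^n-\gamma T(x^n),\qquad v^n=T(y^n).\tag{26}$$

No factor in (25) has to be available separately.

**COROLLARY 3.** *Suppose that $T(\bar x)=0$, that $P(\bar x)$ is invertible, and that $J=(P(\bar x)^{-1})^*Dh(\bar x)$ satisfies $\|I-sJ\|<\kappa<1$ for some $s>0$. Then there are $\varepsilon,L>0$ with the following property. If $0<\gamma L<\sqrt{1-\kappa^2}$ and $K\|x^0-\bar x\|\le r\le\varepsilon/3$, then Algorithm 1, with the steps (26), criterion (4), $\rho=0$, and $\sigma=\gamma L$, converges to a zero of $T$ and satisfies Theorem 1(c).*

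*Proof.* Near $\bar x$, the matrix function $E(y)=(P(y)^{-1})^*$ is defined and Lipschitz. For small $\delta$ and a zero $p\in B(\bar x,\delta)$, put $\Phi_p(y)=E(y)(h(y)-h(p))$. Since $S(h(p))=0$, for $y\in B(\bar x,\delta)$ we have

$$\langle\Phi_p(y)-\Phi_p(p),T(y)\rangle=\langle h(y)-h(p),S(h(y))-S(h(p))\rangle\ge0.$$

For $y,y'$ in the same ball,

$$\Phi_p(y)-\Phi_p(y')=E(y)\big(h(y)-h(y')\big)+\big(E(y)-E(y')\big)\big(h(y')-h(p)\big).$$

Hence the Lipschitz constant of $\Phi_p-J$ on the ball tends to zero with $\delta$, uniformly in $p$. For small $\delta$, the map $I-s\Phi_p$ is $\kappa$-Lipschitz there. By Kirszbraun's theorem it has a $\kappa$-Lipschitz extension to $H$. This gives (A1) with $W=B(\bar x,\delta)\times H$, and (A3) holds by continuity.

Let $L$ be a Lipschitz constant of $T$ on the ball, and take $\varepsilon=\delta/2$. If $x^n\in\Omega$, then $\|y^n-\bar x\|\le(1+\gamma L)\varepsilon\le\delta$. The error $e^n=\gamma(T(y^n)-T(x^n))$ satisfies (4) with $\sigma=\gamma L$. Thus (A2) holds and $\theta>0$, so Theorem 1 applies. □

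Suitable $s$ and $\kappa$ exist exactly when $J+J^*$ is positive definite. If $P=(Dh)^*$ and $Dh(\bar x)$ is invertible, then $J=I$ and any $\kappa\in(0,1)$ may be used.
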